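# Model-Based Reinforcement Learning with Value-Targeted Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies episodic reinforcement learning with two models. The first is a $d$-dimensional linear mixture class that is only assumed to predict values correctly. The second is arbitrary and untrusted, for example a model trained to predict next states. For returns in $[0,1]$, we give an algorithm whose expected regret over $K$ episodes is
$$\tilde O\Big(\sqrt{dK\min\{1+\Gamma,\,d\}}\Big),$$
where $\Gamma$ is the cumulative squared error of the second model's value forecasts. The algorithm does not know $\Gamma$, the bound has no lower-order term, and the horizon enters only through logarithms. An accurate second model thus improves on the minimax rate $d\sqrt K$ by a factor of up to $\sqrt d$, while a misleading one costs only logarithmic factors. The algorithm sets its confidence radius by replaying past policies a random, heavy-tailed number of times. We prove a matching lower bound. We also show that no such guarantee holds for general model classes of bounded Eluder dimension.

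## 1 Introduction

In model-based reinforcement learning (RL), a model can be trained to predict the next state or only the value of the next state. Ayoub et al. (2020) analyzed the second option, value-targeted regression, through their algorithm UCRL-VTR. For linear mixtures of $d$ known models, its successors attain the minimax regret $\tilde\Theta(d\sqrt K)$ over $K$ episodes.

The two kinds of target have different strengths. *(i)* Value targets are robust. The analysis of UCRL-VTR only needs some model in the class to predict values correctly, and that model may be wrong about everything else. *(ii)* Next states carry more information. When the class describes them correctly, likelihood methods can learn much faster. When it does not, they can suffer linear regret.

Ayoub et al. conjectured that predicting next states brings little benefit in the worst case. They also expected some combinations of the two targets to help, and noted that their analysis could not show the tradeoff. Their combined algorithm, UCRL-MIX, uses the tighter of two confidence bounds, so its guarantee needs both bounds to be valid. It gives up *(i)* in order to gain *(ii)*. This leads to our question:

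> *Can a learner profit from a next-state model without trusting it?*

For linear mixtures the answer is yes, and distrust costs only logarithmic factors. We treat the second model as a black box that forecasts value targets, with unknown cumulative error $\Gamma$. Our algorithm has regret $\tilde O(\sqrt{dK(1+\Gamma)})$, and never more than $\tilde O(d\sqrt K)$. A learner that was handed a valid bound on $\Gamma$ between $1$ and $d$ could not do better in general.

The obstacle is that the usual confidence sets have squared radius of order $d$, so they cannot certify an error below $d$. We replace passive checking by an experiment. Our confidence sets depend on the forecasts only through $\tilde O(d)$ signed sums, one for each block of episodes. The mean error of a sum can be measured by replaying its block. Measuring every sum accurately would cost as much as learning the model. However, only the Euclidean norm of the errors matters, and this norm can be estimated by replaying most blocks once or twice and a few blocks many times.

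For general model classes the answer is no. We construct a class with Eluder dimension and log-cardinality $O(d)$ on which every learner with worst-case regret $\tilde O(d\sqrt K)$ also pays $\tilde\Omega(d\sqrt K)$ when its forecasts are exact.

Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 discusses earlier work, Section 6 works through an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Problem Formulation

We consider an episodic MDP $(\mathcal S,\mathcal A,P,r,H,s_\circ)$ with an unknown transition kernel $P$, a known reward function $r\ge0$, horizon $H$ and initial state $s_\circ$. The total reward of an episode is at most one. The expected regret of a learner that plays policies $\pi_1,\dots,\pi_K$ is
$$R_K=\mathbb E\sum_{k=1}^K\big(V_1^*(s_\circ)-V_1^{\pi_k}(s_\circ)\big).$$
We write $\langle\mu,V\rangle$ for the integral of $V$ against $\mu$. We omit measurability details and assume that maxima over actions are attained.

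**Definition 1 (Linear mixture class).** The learner knows signed kernels $P_1,\dots,P_d$ and a compact set $\Theta\subset\mathbb R^d$ such that $P_\theta=\sum_i\theta_iP_i$ is a Markov kernel for each $\theta\in\Theta$. We let $\mathcal P=\{P_\theta:\theta\in\Theta\}$.

Let $V_{\theta,1},\dots,V_{\theta,H}$ be the optimal value functions of $P_\theta$, let $V_{\theta,H+1}=0$, and let $\pi_\theta$ be a greedy policy for them. The set of all these functions is $\mathcal V$, and we assume that they take values in $[0,1]$. Define the features
$$x(s,a,V)=\big(\langle P_i(\cdot|s,a),V\rangle\big)_{i=1}^d .$$
A known $B\ge1$ bounds $\|\theta\|_2$ on $\Theta$ and $\|x(s,a,V)\|_2$ for $V\in\mathcal V$. We do not assume that $P\in\mathcal P$.

**Assumption 1 (Value realizability).** There is $\theta_*\in\Theta$ such that $\langle P(\cdot|s,a),V\rangle=\langle\theta_*,x(s,a,V)\rangle$ for all $s,a$ and all $V\in\mathcal V$.

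Backward induction then gives $V_h^*=V_{\theta_*,h}$ for all $h$.

**Definition 2 (Forecaster).** Before an episode, the learner may announce some $\theta\in\Theta$ and receive a *rule* $f$. The rule maps each partial trajectory $(s_1,a_1,\dots,s_h,a_h)$ to a forecast $q_h\in[0,1]$ of
$$\mu_h=\langle P(\cdot|s_h,a_h),V_{\theta,h+1}\rangle .$$
We call such an episode *fresh*. In it, the learner plays $\pi_\theta$ and reads forecasts up to a stopping stage $\nu\le H$. The error of the episode and the cumulative error are
$$\gamma=\min\Big\{1,\sum_{h\le\nu}|q_h-\mu_h|\Big\},\qquad \Gamma=\mathbb E\sum_{k\text{ fresh}}\gamma_k^2 .$$

A rule may depend on the whole past and on outside information, but not on future randomness. The learner may store it and evaluate it again in later episodes. Nothing is assumed about its accuracy.

## 3 Upper Confidence RL with Audited Forecasts

Fix a sufficiently large universal constant $c_0$, and set
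$$\ell=c_0\log(2dBHK),\qquad L=60\ell,\qquad n=\lceil K/d\rceil,\qquad m=\lceil dL\rceil .$$
The algorithm halts after $K$ episodes in total. The records $X,F,U,D$ and the statistic $W$ are defined below, and an empty maximum is zero.

**Algorithm 1 (UCRL-Audit).** For blocks $j=1,2,\dots$:

1. **Confidence set.** Let $\beta_j=L^5\big(n+\max_{i<j}Z_i\big)$ and
$$\mathcal C_j=\Big\{\theta\in\Theta:\sum_{i<j}\big(\langle\theta,X_i\rangle-F_i\big)^2\le\beta_j\Big\}.$$
2. **Optimistic planning.** Choose $\theta_j\in\arg\max_{\theta\in\mathcal C_j}V_{\theta,1}(s_\circ)$. If $\mathcal C_j$ is empty, choose any $\theta_j\in\Theta$.
3. **Fresh episodes.** Play fresh episodes with $\theta_j$ until their records $D$ sum to at least $4\sqrt{\beta_j}$, or until $n$ have been played. Let $X_j$ and $F_j$ be the sums of their records $X$ and $F$. If $W>2L^2d$ after any fresh episode, switch permanently to Algorithm 2.
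4. **Audit.** Draw an independent $N_j\in\{1,\dots,m\}$ with $\mathbb P(N_j\ge i)=1/i$. Replay each fresh episode of the block $N_j$ times, each time running $\pi_{\theta_j}$ in a new episode with the stored rule. Set
$$Z_j=\frac1{N_j}\Big(\sum_{\text{replays}}U\Big)^2 .$$

### 3.1 The Record of an Episode

Consider an episode, fresh or replayed, with parameter $\theta$ and forecasts $q_h$. Put
$$x_h=x(s_h,a_h,V_{\theta,h+1}),\quad y_h=V_{\theta,h+1}(s_{h+1}),\quad p_h=\langle\theta,x_h\rangle,\quad w_h=\operatorname{sign}(p_h-q_h).$$
Here $y_h$ is the value target and $p_h$ is the optimistic model's prediction of it. Let $\nu$ be the first $h$ at which
$$\sum_{i\le h}|p_i-q_i|\ge1,\quad\text{or}\quad\sum_{i\le h}(y_i-p_i)^2\ge L,\quad\text{or}\quad\Big|\sum_{i\le h}w_i(y_i-q_i)\Big|\ge L,\tag{1}$$
and let $\nu=H$ if there is no such $h$. The episode is played to its end, but its record uses only the first $\nu$ stages:
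$$X=\sum_{h\le\nu}w_hx_h,\quad F=\sum_{h\le\nu}w_hq_h,\quad U=\sum_{h\le\nu}w_h(y_h-q_h),\quad D=\sum_{h\le\nu}|p_h-q_h| .$$
Note that $D=\langle\theta,X\rangle-F\le2$ and $|U|\le L+1$.

### 3.2 Random Replays for Confidence Set Construction

Each block adds one regression row, and its label $F_j$ is made of forecasts. The set $\mathcal C_j$ contains $\theta_*$ exactly when the errors $\Delta_i=\langle\theta_*,X_i\rangle-F_i$ satisfy $\sum_{i<j}\Delta_i^2\le\beta_j$.

The audit uses value targets to find such a radius. Informally, $Z_i$ is $N_i\Delta_i^2$ plus noise of order $n$. The tail of $N_i$ makes the chance of $N_i\Delta_i^2\ge u$ roughly $\Delta_i^2/u$. Hence $\max_iN_i\Delta_i^2$ is unlikely to fall far below $\sum_i\Delta_i^2$, however the error is spread over the blocks. The cost is small because $\mathbb EN_i\le1+\log m$.

### 3.3 Dismissing the Forecaster

A coarser test removes a forecaster whose error is well above $d$. Let $\Theta_0\subset\Theta$ be a minimal $1/(BHK)$-net of $\Theta$. In each fresh episode, every $\vartheta\in\Theta_0$ bets against the forecasts. With $b_0=0$, let
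$$b_h=\min\Big\{1,\sum_{i\le h}|\langle\vartheta,x_i\rangle-q_i|\Big\},\qquad\lambda_h=b_h\operatorname{sign}(\langle\vartheta,x_h\rangle-q_h)\,\mathbb 1\{b_{h-1}<1\}.$$
The score of $\vartheta$ in the episode is
$$\min\Big\{L,\sum_{h\le\nu}\lambda_h(y_h-q_h)\Big\}-\frac{b_\nu^2}{4}.$$
The statistic $W$ is the largest total score of a point of $\Theta_0$ over the fresh episodes so far. After dismissal, the learner uses observed value targets as labels.

**Algorithm 2.** Let $\tau=L^3\sqrt K$ and discard all earlier rows. For segments $j=1,2,\dots$:

1. Choose $\theta_j\in\Theta$ to maximize $V_{\theta,1}(s_\circ)$ subject to $\sum_{i<j}(\langle\theta,X_i\rangle-Y_i)^2\le\tau^2$. If this is infeasible, play arbitrarily from now on.
2. Play $\pi_{\theta_j}$ until one of $\sum_t(p_t-y_t)$ and $\sum_tp_t(p_t-y_t)$ reaches $3\tau$. The sums run over all steps of the segment, and the cut-off (1) is not used.
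3. Set $(X_j,Y_j)=\sum_tu_t(x_t,y_t)$, where $u_t=1$ if the first sum reached $3\tau$ and $u_t=p_t$ otherwise. Finish the current episode without recording it further.

### 3.4 Implementation

Our results are statistical. Like UCRL-VTR, the algorithm needs optimistic planning, which is intractable in general. Computing $W$ also requires a search over a net. We have not optimized the logarithmic factors.

## 4 Theoretical Analysis

Throughout, $c$ denotes a universal constant whose value may change, and $\tilde O$ hides powers of $\log(2dBHK)$.

**Theorem 1 (Regret of Algorithm 1).** *Let Assumption 1 hold. For every forecaster, Algorithm 1 satisfies*
$$R_K\le cL^6\sqrt{dK(1+\Gamma)}\qquad\text{and}\qquad\Gamma\le41L^2d .$$
*In particular, $R_K=\tilde O\big(\sqrt{dK\min\{1+\Gamma,d\}}\big)$.*

We now apply this to next-state prediction. Let $\omega$ be a prior on Markov kernels that, together with $P$, have densities with respect to a common measure. These kernels need not lie in $\mathcal P$. The *Bayes forecaster* updates $\omega$ on every transition read in a fresh episode, and forecasts with the posterior mean kernel. If the posterior is undefined, it forecasts arbitrarily.

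Two quantities govern its error. The first is
$$c_\omega(P)=-\log\omega\Big\{Q:\ Q(\cdot|s,a)\ge\big(1-\tfrac1{2HK}\big)P(\cdot|s,a)\text{ for all }s,a\Big\}.$$
The second is any $\kappa\in(0,2]$ such that
$$|\langle Q(\cdot|s,a)-P(\cdot|s,a),V\rangle|\le\kappa\sigma\sqrt{\mathrm{KL}}+\kappa^2\,\mathrm{KL}\tag{2}$$
for all $s,a$, all $V\in\mathcal V$, and all mixtures $Q$ of kernels in the support of $\omega$. Here $\sigma^2$ is the variance of $V$ under $P(\cdot|s,a)$, and $\mathrm{KL}=\mathrm{KL}(P(\cdot|s,a)\,\|\,Q(\cdot|s,a))$. The value $\kappa=2$ always works. A small $\kappa$ means that next states are much more informative than their values.

**Corollary 2 (Regret with a next-state model).** *Let Assumption 1 hold. With the Bayes forecaster, and without knowing $\kappa$ or $c_\omega(P)$, Algorithm 1 satisfies*
$$R_K=\tilde O\Big(\sqrt{dK\min\{1+\kappa^2c_\omega(P),\,d\}}\Big).$$
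*If $\Theta$ is convex and $\omega$ is uniform on $\Theta$, this is $\tilde O\big((\kappa d+\sqrt d)\sqrt K\big)$ when $P\in\mathcal P$, and $\tilde O(d\sqrt K)$ otherwise.*

Both branches of the minimum in Theorem 1 are necessary.

**Theorem 3 (Regret lower bound).** *Let $d\ge2$, $\rho\in(0,1]$ and $K\ge d^2/\rho^2$. There is a linear mixture class with $H=2$ and $B=\sqrt d$ for which the following hold.*

1. *The Bayes forecaster with the uniform prior has $\Gamma\le\rho^2d\log(4K)$ for every $P\in\mathcal P$. Every learner, with or without this forecaster, has $R_K\ge\rho(d-1)\sqrt K/16$ for some $P\in\mathcal P$.*
2. *Every such learner has $R_K\ge(d-1)\sqrt K/16$ for some $P$ that satisfies Assumption 1.*

Ayoub et al. derive their linear mixture bound from a theorem about general classes $\mathcal P$. Let $\mathcal F$ be the set of functions $(s,a,V)\mapsto\langle P'(\cdot|s,a),V\rangle$ with $P'\in\mathcal P$, where $V$ ranges over the optimal value functions of the class. The Eluder dimension of $\mathcal F$ at scale $\alpha$ is the greatest length of a sequence with the following property for some $\epsilon'\ge\alpha$. At each element after the first, some two functions of $\mathcal F$ differ by more than $\epsilon'$, although their difference has Euclidean norm at most $\epsilon'$ on the preceding elements.

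For fixed $H$, their theorem gives regret $\tilde O(d\sqrt K)$ whenever this dimension and $\log|\mathcal P|$ are $O(d)$. Theorem 1 does not extend to that setting.

**Theorem 4 (No gain for general classes).** *Let $d\ge5$ and $\sqrt{dK}\le\bar R\le K/16$. There are a finite class $\mathcal P$ with $H=3$ and a model $P^0\in\mathcal P$ with the following properties. We have $\log|\mathcal P|\le2d$, and the Eluder dimension of $\mathcal F$ is at most $cd$ at every scale. Every learner with regret below $\bar R$ on all of $\mathcal P$ has regret at least*
$$\frac{d^2K}{4096\,\bar R}$$
*on $P^0$. This holds even if the learner is given the forecaster that always uses $P^0$, which has $\Gamma=0$ on $P^0$.*

## 5 Related Work

Value-aware model learning goes back at least to Farahmand et al. (2017). Assumption 1 is a form of the value equivalence of Grimm et al. (2020). Sun et al. (2019) showed that supervision by next states can be far more powerful than access to values alone.

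For linear mixtures, Zhou et al. (2021) obtained nearly minimax bounds. Zhang et al. (2021), Kim et al. (2022) and Zhou and Gu (2022) removed the polynomial dependence on $H$, reaching $\tilde O(d\sqrt K+d^2)$. Zhao et al. (2023) replaced $K$ by a total variance, and Wang et al. (2024) proved variance-dependent bounds for optimistic maximum likelihood in realizable classes. Theorem 1 matches the best worst-case rate among these under Assumption 1 alone, and improves it when $\Gamma\ll d$. It does not adapt to variance. In the example of Section 6 the variance is of constant order, so variance adaptation gives no improvement there.

Abbasi-Yadkori et al. (2012) build confidence sets from the outputs of an online predictor, given a valid bound on its regret. Jin et al. (2024) dispense with this knowledge in sparse linear bandits by randomizing the radius, at the price of squaring the factor that depends on the unknown sparsity. General model-selection methods incur a similar loss (Agarwal et al., 2017). Zhang and Sinclair (2026) safely add offline data to UCRL-VTR, given a bound on the shift between environments.

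The closest result is that of Cutkosky et al. (2022). For linear bandits on the unit ball, they use a fixed hint about the optimal action without harming the worst-case rate. They observe that repeating one random perturbation estimates a norm more cheaply than resampling it, and our audit rests on the same effect. Their method relies on the geometry of the ball. In our setting the forecasts change over time, and the features are produced by unknown dynamics and depend on earlier noise in the episode. Theorem 4 has the form of the Pareto bounds of Lattimore (2015).

Several tools are borrowed. The law of $N_j$ comes from precision sampling (Andoni et al., 2011). Adding one linear constraint per policy and counting policies by volume follows Jiang et al. (2017) and Du et al. (2021). The dismissal test is related to the test-based confidence sets of Zhang et al. (2021). The proof of Corollary 2 uses the prior-mass argument of Cover (1991) and a mean-to-variance inequality like the one used by Wang et al. (2024).

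## 6 An Example

The following environment, TwoCoins, can be analyzed exactly. It has $H=2$ and a parameter $\rho\in(0,1]$. At $s_\circ$ the learner chooses $a\in\{\pm1\}^{d-1}$ and moves to a state $(z_1,z_2)\in\{0,1\}^2$. There it receives reward $z_2$ and moves to an absorbing state with no reward. The class consists of the models
$$z_1\sim\mathrm{Ber}\big(\tfrac12+\langle u,a\rangle\big),\qquad z_2\mid z_1\sim\mathrm{Ber}\big(\tfrac12+\rho(z_1-\tfrac12)\big),\qquad\|u\|_\infty\le\frac1{4(d-1)} .$$
They are linear in $\theta=(1,u)$, and the only nonzero value target is $z_2$. Assumption 1 holds whenever $\mathbb E[z_2\mid a]=\frac12+\rho\langle u,a\rangle$ for some admissible $u$, whatever the law of $z_1$. Take $d^{-1/2}\le\rho<1$ and $K\ge d^2/\rho^2$.

*Value targets alone are slow.* A learner that ignores $z_1$, as UCRL-VTR does, has regret $\Omega(d\sqrt K)$ even on $\mathcal P$ (Appendix B).

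*Likelihood alone is unsafe.* Likelihood ratios within the class depend on the next state only through $z_1$. Let $z_2$ follow $u$ while $z_1$ independently follows $-u$, so that Assumption 1 holds. A learner that uses only likelihood ratios then acts exactly as it would in $P_{(1,-u)}$. Its regrets in these two environments sum to $2\rho\|u\|_1K$.

*Auditing is optimal in both cases.* Algorithm 1 with the Bayes forecaster has regret $\tilde O(\rho d\sqrt K)$ on $\mathcal P$ and $\tilde O(d\sqrt K)$ under Assumption 1. Theorem 3 is proved with this class, so both rates are optimal up to logarithms.

## 7 Conclusions

In linear mixture classes, value targets can check a model far more cheaply than they can learn one. A learner can therefore keep the robustness of value-targeted regression and still gain a factor of up to $\sqrt d$ from an accurate next-state model. Bounded Eluder dimension is not enough for this. We do not know whether Theorem 1 can be attained by a computationally efficient algorithm, or with a total variance in place of $K$.

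## A Proof of Theorem 1

### A.1 Preliminaries

Let $\delta=e^{-\ell}$. The constants $c$ in this appendix do not depend on $c_0$. We take $c_0$ so large that $L$ exceeds each of them, and that $1/\delta$ exceeds each fixed polynomial in $d,B,H,K,L$ that appears below.

We use three martingale inequalities for adapted sequences with at most $HK$ terms. Here $\mathbb E_i$ is expectation given the past before term $i$, and each bound holds for all partial sums simultaneously.

- **(M1)** Let $|\xi_i|\le1$, $\mathbb E_i\xi_i=0$ and $\eta\in(0,1]$. With probability at least $1-\delta'$, $\sum\xi_i\le\eta\sum\mathbb E_i\xi_i^2+\log(1/\delta')/\eta$.
- **(M2)** Let $\zeta_i\in[0,1]$. Each of $\sum\mathbb E_i\zeta_i\le2\sum\zeta_i+2\ell$ and $\sum\zeta_i\le2\sum\mathbb E_i\zeta_i+2\ell$ holds with probability at least $1-\delta$.
- **(M3)** Let $|\xi_i|\le2H$, $\mathbb E_i\xi_i=0$ and $A=\sum(\xi_i^2+\mathbb E_i\xi_i^2)$. With probability at least $1-c\ell\delta$, $(\sum\xi_i)^2\le c\ell(\delta+A)$.

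The first two are standard forms of Freedman's inequality and the multiplicative Chernoff bound. For (M3), the process $\exp(\lambda\sum\xi_i-\lambda^2A/2)$ is a supermartingale for every real $\lambda$ (Bercu and Touati, 2008). Apply Ville's inequality with $\lambda$ equal to plus or minus a power of two within a factor two of $\sqrt{\ell/(\delta+A)}$. Since $\delta+A\in[\delta,1/\delta]$, a union bound over $c\ell$ values of $\lambda$ suffices.

**Lemma 5.** *For $j\le J\le K$, let $\|v_j\|_2\le2B$, $\|X_j\|_2\le BHK$ and $t_j\ge1$. At most $d\ell$ indices $j$ satisfy both $\sum_{i<j}\langle v_j,X_i\rangle^2\le t_j^2$ and $\langle v_j,X_j\rangle\ge t_j$.*

*Proof.* Let $\Sigma_j=I/(4B^2)+\sum_{i<j}X_iX_i^\top$. At such an index $\|v_j\|^2_{\Sigma_j}\le2t_j^2$, so Cauchy–Schwarz gives $\|X_j\|^2_{\Sigma_j^{-1}}\ge1/2$. Hence $\det\Sigma_{j+1}\ge\frac32\det\Sigma_j$. In total, the determinant grows by a factor of at most $(1+4B^4H^2K^3)^d$. ∎

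### A.2 A Single Episode

Fix $\theta$ and consider an episode played with $\pi_\theta$. Let $r_h=r(s_h,a_h)$ and $y_0=V_{\theta,1}(s_\circ)$. Let $\xi_h=y_h-\mu_h$, and let $\sigma_h^2$ be its conditional variance. The Bellman equation of $P_\theta$ gives $y_{h-1}=r_h+p_h$. Therefore, for every $h$,
$$y_0-\sum_{i\le h}r_i=y_h+\sum_{i\le h}(p_i-y_i).\tag{3}$$
It also gives
$$\sum_{i\le h}(y_i^2-p_i^2)=y_h^2-y_0^2+\sum_{i\le h}r_i(y_{i-1}+p_i)\le3 .$$
Since $(y-p)^2=y^2-p^2+2p(p-y)$, we obtain
$$S_h:=\sum_{i\le h}(y_i-p_i)^2\le3+2\sum_{i\le h}p_i(p_i-y_i).\tag{4}$$

Now fix a rule as well, and define the signed error
$$\Delta=\langle\theta_*,X\rangle-F=\sum_{h\le\nu}w_h(\mu_h-q_h).$$
Then $U-\Delta=\sum_{h\le\nu}w_h\xi_h$, so $\mathbb EU=\mathbb E\Delta$ by optional stopping.

Let $\theta_0\in\Theta_0$ be a net point nearest to $\theta_*$, and let $\lambda^0_h$ be its stakes from Section 3.3. Call the episode *typical* if, for all $h$ and each $u\in\{-p,w,-w,\lambda^0\}$,
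$$\sum_{i\le h}\sigma_i^2\le2S_h+2\ell\qquad\text{and}\qquad\sum_{i\le h}u_i\xi_i\le S_h/4+9\ell .$$
The conditional mean of $(y_i-p_i)^2$ is at least $\sigma_i^2$. By (M2), and by (M1) with $\eta=1/8$, the episode is typical with probability at least $1-5\delta$.

**Lemma 6.** *In a typical episode,*
$$\sum_{h\le\nu}\sigma_h^2\le3L,\qquad\sum_{h\le\nu}\lambda_h^0\xi_h\le L/2,\qquad|\Delta|\le2L\gamma .$$
*Moreover,*
$$\mathbb E\Delta^2\le4L^2\,\mathbb E\gamma^2+5\delta H^2,\qquad V_{\theta,1}(s_\circ)-V_1^{\pi_\theta}(s_\circ)\le\mathbb E[2D+3\gamma]+5\delta .$$

*Proof.* By (1), $S_\nu\le L+1$. In a typical episode this gives the first two claims, and also $|U-\Delta|\le L/2$. If $\gamma<1$, then $|\Delta|\le\gamma$. If $\gamma=1$, then $|\Delta|\le|U|+L/2\le2L$. Since $|\Delta|\le H$ always, the bound on $\mathbb E\Delta^2$ follows.

Suppose the episode is typical and $\gamma<1$. Then $\sum_{h\le\nu}|p_h-\mu_h|\le D+\gamma\le3$, so (4) gives $S_\nu\le9+S_\nu/2+18\ell$. Thus $S_\nu<L$. Also $|U|\le1+L/2<L$. Only the first condition of (1) can therefore hold at $\nu$. Hence, in a typical episode, $\nu<H$ implies $D\ge1$ or $\gamma=1$.

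Let $\nu'$ be the smaller of $\nu$ and the first $h$ with $\sum_{i\le h}|q_i-\mu_i|\ge1$. Rewards are nonnegative, so (3) at $\nu'$ and optional stopping give
$$V_{\theta,1}(s_\circ)-V_1^{\pi_\theta}(s_\circ)\le\mathbb E\Big[y_{\nu'}+\sum_{h\le\nu'}(p_h-\mu_h)\Big].$$
The sum is at most $D+2\gamma$. Since $y_H=0$, we have $y_{\nu'}\le\mathbb 1\{\nu'<H\}$, which is at most $D+\gamma$ in a typical episode. ∎

### A.3 The Confidence Sets of Algorithm 1

From here on, sums over $k$ range over fresh episodes, and $\mathbb E_k$ conditions on everything up to the receipt of the rule for episode $k$. Define
$$G=\sum_k\gamma_k^2,\qquad\Delta_j=\sum_{k\in\text{block }j}\Delta^k,\qquad\bar\Delta_j=\sum_{k\in\text{block }j}\mathbb E_k\Delta^k ,$$
where $\Delta^k$ is the signed error of episode $k$. Then $\Gamma=\mathbb EG$. If the interaction ends during an audit, we complete that audit for the purpose of the analysis only.

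**Lemma 7.** *With probability at least $1-c(K+\ell)\delta$, every audited block satisfies*
$$Z_j\le2N_j\bar\Delta_j^2+L^3n\qquad\text{and}\qquad N_j\bar\Delta_j^2\le2Z_j+L^3n,\tag{5}$$
*and whenever $J\le m$ blocks have been audited,*
$$\sum_{j\le J}\bar\Delta_j^2\le3\ell\Big(1+2\max_{j\le J}N_j\bar\Delta_j^2\Big).\tag{6}$$

*Proof.* Condition on block $j$ and on $N_j$. There are at most $N_jn$ replays. Their records $U$ are independent and bounded by $L+1$, and their sum has mean $N_j\bar\Delta_j$. By Hoeffding's inequality, with probability at least $1-2\delta$ the sum is within $(L+1)\sqrt{2N_jn\ell}$ of its mean. This gives (5).

For (6), fix $u>0$. Let $\alpha_j$ be the probability of $N_j\bar\Delta_j^2\ge u$ given everything before $N_j$ is drawn. Since $(1-\alpha)e^\alpha\le1$, the process
$$\prod_{j\le J}e^{\alpha_j}\,\mathbb 1\{N_j\bar\Delta_j^2<u\}$$
is a nonnegative supermartingale. With probability at least $1-\delta$ it never exceeds $e^\ell$.

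On that event, suppose that $J\le m$ and $\max_{j\le J}N_j\bar\Delta_j^2<u$. Then $\sum_{j\le J}\alpha_j\le\ell$, and $\bar\Delta_j^2<u$ for each $j\le J$. A block with $\bar\Delta_j^2\ge u/m$ has
$$\alpha_j=\frac1{\lceil u/\bar\Delta_j^2\rceil}\ge\frac{\bar\Delta_j^2}{2u}.$$
The other blocks contribute at most $u$ to $\sum_{j\le J}\bar\Delta_j^2$. This sum is therefore at most $2u\ell+u\le3u\ell$.

Finally, take $u$ to be the least of $1,2,4,\dots$ that exceeds $\max_{j\le J}N_j\bar\Delta_j^2$. This maximum is at most $mn^2(L+1)^2\le1/\delta$, so a union bound over $c\ell$ values of $u$ suffices. ∎

Let $\mathcal E_1$ be the event on which all of the following hold:

- every fresh episode is typical;
- the conclusions of Lemma 7 hold;
- (M2) holds for the sequence $\gamma_k^2$;
- (M3) holds for the sequence $\Delta^k-\mathbb E_k\Delta^k$, started from each of the $K$ episodes.

A union bound gives $\mathbb P(\mathcal E_1^c)\le1/(2K)$.

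**Lemma 8.** *On $\mathcal E_1\cap\{G\le n\}$, at most $m$ blocks are started, and $\theta_*\in\mathcal C_j$ for each of them.*

*Proof.* Suppose that $J\le m$ blocks have been audited. By (M3), Lemma 6 and (M2),
$$\sum_{j\le J}(\Delta_j-\bar\Delta_j)^2\le c\ell\Big(1+\sum_k\big[(\Delta^k)^2+\mathbb E_k(\Delta^k)^2\big]\Big)\le cL^3(G+\ell)\le cL^4n .$$
Combining this with (5) and (6) gives
$$\sum_{j\le J}\Delta_j^2\le cL^4\Big(n+\max_{j\le J}Z_j\Big)\le\beta_{J+1}.$$
The same holds for every smaller $J$. Hence $\theta_*\in\mathcal C_j$ for $j\le J+1$, and $|\Delta_j|\le\sqrt{\beta_{j+1}}$ for $j\le J$.

We now count these $J$ blocks. At most $K/n\le d$ of them contain $n$ fresh episodes. At most $\ell$ of them have $\beta_{j+1}>4\beta_j$, because the radii are nondecreasing and lie in $[1,1/\delta]$.

Every other block ended with $\langle\theta_j,X_j\rangle-F_j\ge4\sqrt{\beta_j}$ and has $|\Delta_j|\le2\sqrt{\beta_j}$. Since $\theta_j$ and $\theta_*$ both lie in $\mathcal C_j$, such a block satisfies
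$$\langle\theta_j-\theta_*,X_j\rangle\ge2\sqrt{\beta_j},\qquad\sum_{i<j}\langle\theta_j-\theta_*,X_i\rangle^2\le4\beta_j .$$
Lemma 5 allows at most $d\ell$ such blocks. Thus $J\le3d\ell<m$, and the $m$th audit never takes place. ∎

### A.4 The Dismissal Test

Let $W_k$ and $G_k$ be the values of $W$ and of the running sum of $\gamma^2$ after fresh episode $k$.

**Lemma 9.** *There is an event $\mathcal E\subset\mathcal E_1$ with $\mathbb P(\mathcal E^c)\le1/K$ on which, for every fresh episode $k$,*
$$G_k\le16W_k+7L^2\qquad\text{and}\qquad W_k\le L^2(G_k+d).$$
*Consequently, on $\mathcal E$ we have $G\le40L^2d$, and the forecaster is dismissed only if $G>d$.*

*Proof.* For a given net point, write $b^{(i)}$ for $b_\nu$ in episode $i$. In a typical episode, $\sum_{h\le\nu}\lambda_h^2\sigma_h^2\le3L(b^{(i)})^2$. We apply (M1) with $\eta=1/(24L)$, for which $\ell/\eta=0.4L^2$. All sums below are over fresh episodes $i\le k$ and stages $h\le\nu$.

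*First inequality.* Consider the net point $\theta_0$. In each episode,
$$\frac{b_\nu^2}2\le\sum_hb_h(b_h-b_{h-1})\le\sum_h\lambda^0_h(\langle\theta_0,x_h\rangle-q_h)\le2,\qquad\sum_h|\mu_h-\langle\theta_0,x_h\rangle|\le\frac1K .$$
By Lemma 6, a typical episode has $\sum_h\lambda_h^0(y_h-q_h)\le3+L/2\le L$, so its score is not clipped. By (M1), outside an event of probability $\delta$, on $\mathcal E_1$ we have
$$\sum_i\sum_h\lambda_h^0\xi_h\ge-\tfrac18\sum_i(b^{(i)})^2-0.4L^2 .$$
Hence $W_k\ge\frac18\sum_i(b^{(i)})^2-1-0.4L^2$. Since $\gamma_i\le b^{(i)}+1/K$, we get $G_k\le2\sum_i(b^{(i)})^2+2\le16W_k+7L^2$.

*Second inequality.* For each $\vartheta\in\Theta_0$ and each $I\subset\{1,\dots,K\}$, apply (M1) to the fresh episodes outside $I$, with $\delta'=\delta^{|I|+d+1}$. Since $|\Theta_0|\le(3B^2HK)^d\le\delta^{-d}$, the total failure probability is at most $\delta(1+\delta)^K\le2\delta$. Outside this failure event, on $\mathcal E_1$ we have
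$$\sum_{i\notin I}\sum_h\lambda_h\xi_h\le\tfrac18\sum_{i\notin I}(b^{(i)})^2+0.4L^2(|I|+d+1).$$
Take $I=\{i\le k:\gamma_i=1\}$, so that $|I|\le G_k$. An episode in $I$ scores at most $L$. An episode outside $I$ has $\sum_h\lambda_h(\mu_h-q_h)\le b^{(i)}\gamma_i$. Using $b\gamma-b^2/8\le2\gamma^2$, the total score of $\vartheta$ is at most
$$LG_k+2G_k+0.4L^2(G_k+d+1)\le L^2(G_k+d).$$

Let $\mathcal E$ be $\mathcal E_1$ without these failure events. We have $W_k\le2L^2d$ for every fresh episode but the last, so $G\le32L^2d+7L^2+1\le40L^2d$. Dismissal requires $W_k>2L^2d$, which forces $G_k>d$. ∎

### A.5 Regret of Algorithm 2

**Lemma 10.** *Under Assumption 1, the expected regret of Algorithm 2 over at most $K$ episodes is at most $cL^4d\sqrt K$.*

*Proof.* If $K\le d^2$, the trivial bound $K$ suffices. Assume $K>d^2$.

Suppose that segment $J+1$ is started, with a feasible parameter $\theta'$. For each $j\le J$,
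$$\langle\theta_j-\theta',X_j\rangle\ge3\tau-\tau=2\tau,\qquad\sum_{i<j}\langle\theta_j-\theta',X_i\rangle^2\le4\tau^2 .$$
By Lemma 5, at most $d\ell+1$ segments are started.

Both monitored sums are at most $3\tau+1$ in every segment. Summing (4) over episodes therefore gives, over all recorded steps,
$$\sum_t(y_t-p_t)^2\le3K+2(d\ell+1)(3\tau+1).$$
By (M2), with probability at least $1-2\delta$, both $\sum_t\sigma_t^2$ and $\sum_t\xi_t^2$ are at most $c(K+d\ell\tau)$.

The residual $Y_j-\langle\theta_*,X_j\rangle$ is the sum of $u_t\xi_t$ over segment $j$. Apply (M3) to both weight sequences, started from every episode. With overall probability at least $1-1/K$,
$$\sum_j(\langle\theta_*,X_j\rangle-Y_j)^2\le c\ell(K+d\ell\tau)\le\tau^2,$$
where the last step uses $d\le\sqrt K$ and $\tau=L^3\sqrt K$.

On this event $\theta_*$ is always feasible, so $V_1^*(s_\circ)\le V_{\theta_j,1}(s_\circ)$. By (3), the sum of $V_{\theta_j,1}(s_\circ)$ minus the return, over the episodes of a segment, is at most $3\tau+2$. The expected regret is thus at most $(d\ell+1)(3\tau+2)+1$. ∎

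### A.6 Regret of Algorithm 1

#### A.6.1 Proof of Theorem 1

Lemma 9 gives $\Gamma\le40L^2d+K\,\mathbb P(\mathcal E^c)\le41L^2d$. If $K<d$, then $R_K\le K\le\sqrt{dK}$. So assume $K\ge d$, which gives $K/d\le n\le2K/d$.

*Fresh episodes.* Let $R^{\rm f}$ be their expected regret, and let $j(k)$ be the block of episode $k$. By optimism and Lemma 6,
$$R^{\rm f}\le\mathbb E\sum_k\Big(\mathbb 1\{\theta_*\notin\mathcal C_{j(k)}\}+2D^k\Big)+3\,\mathbb E\sum_k\gamma_k+1 .$$
The second term is at most $3\sqrt{K\Gamma}$ by Cauchy–Schwarz.

The first sum is always at most $5K$. On $\mathcal E\cap\{G\le n\}$, Lemma 8 bounds it by $2m(4\sqrt{\beta_{\max}}+2)$, where $\beta_{\max}=\max_j\beta_j$. Markov's inequality gives
$$K\,\mathbb P(G>n)\le K\sqrt{\Gamma/n}\le\sqrt{dK\Gamma}.$$

By (5), on $\mathcal E$ we have $\beta_{\max}\le2L^5\big(L^3n+\sum_jN_j\bar\Delta_j^2\big)$. Each $N_j$ is drawn independently after $\bar\Delta_j$ is determined, and $\mathbb EN_j\le1+\log m\le\ell$. Cauchy–Schwarz within blocks and Lemma 6 then give
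$$\mathbb E\sum_jN_j\bar\Delta_j^2\le\ell n\,\mathbb E\sum_k\mathbb E_k(\Delta^k)^2\le\ell n(4L^2\Gamma+1).$$
Hence $\mathbb E[\sqrt{\beta_{\max}}\,\mathbb 1_{\mathcal E}]\le cL^4\sqrt{n(1+\Gamma)}$. Altogether,
$$R^{\rm f}\le cL^5\sqrt{dK(1+\Gamma)} .$$

*Replays.* A replay uses the same policy as the fresh episode it repeats. Policy gaps are nonnegative and $N_j$ is independent of its block. The expected regret of all replays is therefore at most $\ell R^{\rm f}$.

*After dismissal.* By Lemma 9, dismissal has probability at most $\mathbb P(G>d)+1/K\le\sqrt{\Gamma/d}+1/K$. By Lemma 10, the conditional expected regret afterwards is at most $\min\{K,cL^4d\sqrt K\}$. This contributes at most $cL^4\sqrt{dK\Gamma}+1$.

Adding the three contributions proves the theorem. ∎

#### A.6.2 Proof of Corollary 2

We first check that (2) holds with $\kappa=2$. Let $p,q$ be the two densities and $\varphi=\sqrt q-\sqrt p$. Then $q-p=\varphi^2+2\varphi\sqrt p$. Integrating $V-\langle P(\cdot|s,a),V\rangle$ against this bounds the left side of (2) by $\|\varphi\|_2^2+2\sigma\|\varphi\|_2$. It remains to note that $\|\varphi\|_2^2\le\mathrm{KL}$.

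If $c_\omega(P)=\infty$, the claim follows directly from Theorem 1. Otherwise, let $\mathrm{KL}_t$ be the divergence in (2) for the posterior mean at step $t$. At most $HK$ transitions are read. Their marginal likelihood is thus at least $e^{-c_\omega(P)}(1-\frac1{2HK})^{HK}\ge e^{-c_\omega(P)}/2$ times their likelihood under $P$. Taking logarithms and expectations gives
$$\mathbb E\sum_t\mathrm{KL}_t\le c_\omega(P)+1 .\tag{7}$$

For $x,y\ge0$ we have $\min\{1,x+y\}^2\le2x^2+2y$. With (2), Cauchy–Schwarz and Lemma 6, a typical episode therefore satisfies
$$\gamma^2\le(6L+2)\kappa^2\sum_{h\le\nu}\mathrm{KL}_h .$$
Hence $\Gamma\le8L\kappa^2(c_\omega(P)+1)+1$, and Theorem 1 gives the first claim.

Now let $\Theta$ be convex, $P=P_{\theta_*}$ and $\alpha=1/(2HK)$. Every $\theta\in(1-\alpha)\theta_*+\alpha\Theta$ satisfies $P_\theta\ge(1-\alpha)P$. This set has mass at least $\alpha^d$ under the uniform distribution on $\Theta$, taken within its affine hull. So $c_\omega(P)\le d\log(2HK)$. ∎

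## B Proof of Theorem 3

We use TwoCoins. Let $P\in\mathcal P$. At $s_\circ$, the forecast error is $\rho$ times the error in the predicted mean of $z_1$. At the second stage it is zero. Pinsker's inequality, (7) and $c_\omega(P)\le(d-1)\log(4K)$ give $\Gamma\le\rho^2d\log(4K)$.

The lower bounds use the standard hypercube argument. Let $\varepsilon=1/(8\sqrt K)$ and draw $u$ uniformly from $\{\pm\varepsilon\}^{d-1}$. An episode costs $2\rho\varepsilon$ for each coordinate $i$ with $a_i\ne\operatorname{sign}u_i$.

Flipping $u_i$ moves the mean of $z_1$ by $2\varepsilon$ within $[1/4,3/4]$. The KL divergence between the laws of the two histories is therefore at most $K(2\varepsilon)^2\cdot16/3=1/3$. Their total variation distance is at most $1/2$. On average over $u$, each coordinate is thus wrong with probability at least $1/4$ in each episode. The average regret is at least
$$K(d-1)\rho\varepsilon/2=\rho(d-1)\sqrt K/16 .$$

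For the second claim, draw $u$ from $\{\pm\varepsilon/\rho\}^{d-1}$, which is admissible because $K\ge d^2/\rho^2$. Let $z_2\sim\mathrm{Ber}(\frac12+\rho\langle u,a\rangle)$, and let $z_1$ be an independent fair coin. Assumption 1 holds, and the same calculation applied to $z_2$ gives $(d-1)\sqrt K/16$. This calculation also applies on $\mathcal P$ to any learner that ignores $z_1$. ∎

## C Proof of Theorem 4

**The class.** Let $\varepsilon=8\bar R/K\le1/2$, $M=10d^5$ and $\mathcal W=[d]\times[2^d]$, where $[k]=\{1,\dots,k\}$. There is a winning state with reward one and a losing state with reward zero. Both lead to an absorbing state, and all other rewards are zero.

At $s_\circ$, a safe action wins with probability $\frac12+\frac\varepsilon2$ and otherwise loses. Each other action $j\in[d]$ leads to a state $(j,z)$, with $z$ uniform on $[M]$. There, under model $v\in\mathcal W\cup\{0\}$, action $a\in\{\pm1\}$ wins with probability $\frac12+af_v(j,z)$ and otherwise loses.

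The model $P^0$ has $f_0=0$. For $v=(i,i')\in\mathcal W$, let
$$f_v(j,z)=\begin{cases}\varepsilon\,g_v(j,z)&\text{if }j=i,\\ \varepsilon d^{-1/2}\,g_v(j,z)&\text{if }j\ne i,\end{cases}$$
where $g_v(j,z)\in\{\pm1\}$. Clearly $\log|\mathcal P|\le2d$. With $k=\lceil17\log(dM)\rceil$, we choose the signs to have two properties.

- **(a)** For all $v\ne v'$ in $\mathcal W$ and all $j$, $\big|\frac1M\sum_zg_v(j,z)g_{v'}(j,z)\big|\le d^{-2}$.
- **(b)** Take any $64d$ distinct points $(j,z)$, and join $v,v'\in\mathcal W$ if $g_v$ and $g_{v'}$ disagree on fewer than $d$ of them. The resulting graph contains no forest with $k$ edges.

Independent uniform signs have both properties with positive probability. By Hoeffding's inequality, (a) fails with probability at most $2d|\mathcal W|^2e^{-5d}<1/2$.

For (b), fix the points and a forest with $k$ edges. The products $g_vg_{v'}$ along its edges are independent uniform sign vectors. By Hoeffding's inequality, all its edges are present with probability at most $e^{-8dk}$. There are at most $(dM)^{64d}$ point sets and $|\mathcal W|^{2k}\le e^{4dk}$ forests. So (b) also fails with probability below $1/2$.

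**The Eluder dimension.** Every optimal value function at stages $1,\dots,H$ equals one at the winning state and zero at the losing state. Two members of $\mathcal F$ therefore differ only at states $(j,z)$, where their difference is $\pm(f_v-f_{v'})(j,z)$.

Take a sequence as in the definition, with parameter $\epsilon'$, and discard its first element. If any element remains, then $\epsilon'<2\varepsilon$. No point $(j,z)$ and no witnessing pair $\{v,v'\}$ can occur twice, since a repetition would violate the bound on the preceding elements.

Consider the first $64d$ remaining points, and any witnessing pair used after them. Its squared distance on these points is below $4\varepsilon^2$. The pair cannot contain $0$, because $f_v^2\ge\varepsilon^2/d$ everywhere for $v\in\mathcal W$. Each sign disagreement adds at least $4\varepsilon^2/d$ to the squared distance, so the pair is an edge of the graph in (b).

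A graph that contains no forest with $k$ edges has at most $k^2$ edges. The sequence thus has length at most $1+64d+k^2\le cd$.

**The regret.** The forecaster is fixed, so we regard it as part of the learner. Let $T_j$ be the number of episodes in which action $j$ is chosen at $s_\circ$, and let $T=\sum_jT_j$. The regret on $P^0$ is $\frac\varepsilon2\mathbb E_0T$.

Suppose this is below $d^2K/(4096\bar R)=d^2/(512\varepsilon)$. With $t=d/(32\varepsilon^2)$, we then have $\mathbb E_0T\le dt/8$, and $\mathbb E_0T_i\le t/8$ for some $i$. By Markov's inequality, the event
$$A=\{T\le dt,\ T_i\le t\}$$
satisfies $\mathbb P_0(A)\ge3/4$.

Stop the interaction as soon as the learner chooses an action that violates $A$, before its outcome is seen. The stopped history determines $A$. Let $\Lambda_v$ be its likelihood ratio under model $v$ relative to $P^0$, for the $2^d$ models $v=(i,i')$.

Under $P^0$, an episode with action $j$ multiplies $\Lambda_v\Lambda_{v'}$ by a factor with conditional mean
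$$1+\frac4M\sum_zf_v(j,z)f_{v'}(j,z).$$
Dividing by the product of these means gives a martingale. The stopping rule and (a) bound that product, which yields
$$\mathbb E_0\Lambda_v^2\le\exp\Big(4\varepsilon^2t+\frac{4\varepsilon^2}d\,dt\Big)=e^{d/4},\qquad\mathbb E_0\Lambda_v\Lambda_{v'}\le\exp\Big(\frac{4\varepsilon^2}{d^2}\,dt\Big)=e^{1/8}\quad(v\ne v').$$

The $\chi^2$ divergence of the uniform mixture of these stopped laws from the stopped law under $P^0$ is therefore at most $2^{-d}e^{d/4}+e^{1/8}-1\le1/4$. Their total variation distance is at most $1/4$. Hence $\mathbb P_v(A)\ge1/2$ for some $v=(i,i')$.

Under this model, every episode that does not start with action $i$ costs at least $\varepsilon/2$. Since $\bar R^2\ge dK$, we have $t\le K/2$. The regret is thus at least $\frac12\cdot\frac K2\cdot\frac\varepsilon2=\bar R$, which contradicts the hypothesis. ∎
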